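# A Nearly Linear Lower Bound in the Condition Number for Sparse Nonlinear Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative-free projection methods for monotone equations ignore the sparsity of the system. For affine equations this wastes evaluations, because a sparse affine map is determined by a bounded number of its values. We prove that for nonlinear equations it wastes almost nothing in the worst case. For every $\delta\in(0,1)$ there is $s=O(\delta^{-1}\log(2/\delta))$ such that, for all large condition numbers $\kappa$, strongly monotone Lipschitz systems with at most $s$ nonzeros in each row and column of the Jacobian can require $\kappa^{1-\delta}$ evaluations of the whole map to reduce the error by a constant factor. The extragradient method needs $O(\kappa)$ evaluations without any sparsity. The lower bound holds in dimension polynomial in $\kappa$, for randomized methods that know the sparsity pattern and receive all derivatives. If $\kappa^c$ points may be evaluated per round, where $1\le c\le s$, a hyperplane projection algorithm shows that the optimal exponent of $\kappa$ in the number of rounds is at most $1-c/s$ in polynomial dimension. Our lower bound on this exponent is $1-O(c\log s/s)$.

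**Mathematics Subject Classification:** 65H10, 65K05, 68Q17, 47H05

**Keywords:** nonlinear monotone equations; sparsity; projection method; evaluation complexity; lower bound

## 1 Introduction

We study the system

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz. When $g$ is $\mu$-strongly monotone, we write $\kappa=L/\mu$. The system is *$s$-sparse* if each equation involves at most $s$ unknowns and each unknown occurs in at most $s$ equations.

Hu and Wei [5] solve (1) by combining a modified Liu-Storey direction with the hyperplane projection of Solodov and Svaiter. They prefer this approach to Newton-type methods for large systems, and they report iteration counts that hardly depend on $n$. All five of their test systems are 3-sparse, but their algorithm never uses this fact. Their first test system is affine, so the grouping technique of Curtis, Powell and Reid [2] determines it from four evaluations. In general, $s^2+1$ evaluations determine an affine $s$-sparse map, whatever $n$ and $\kappa$ may be. Sparse quasi-Newton methods [13] exploit the same structure for nonlinear maps. This raises a question about the whole approach. Can a method that uses sparsity guarantee far fewer evaluations than a method that treats $g$ as a black box?

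Without sparsity, the extragradient method reduces the error by a factor $\epsilon$ in $O(\kappa\log(1/\epsilon))$ evaluations [16]. In the merely monotone case, its anchored variant reaches $\|g(x)\|\le\epsilon$ in $O(LR/\epsilon)$ evaluations, where $R$ bounds the initial error [17]. The classical lower bounds [9, 12, 17] do not answer the question. Their hard maps are affine, and either the method is confined to the span of earlier values or the map is made dense by a hidden rotation. Lower bounds for parallel methods [1, 10] hide dense directions, and recent bounds for higher-order methods [6] impose no sparsity. There is also a positive result for a different oracle: a sum of convex terms in few variables can be minimized with no dependence on conditioning if the terms are queried one at a time [3].

We show that the answer is essentially negative. For every $\delta\in(0,1)$ there is a constant $s$ such that, for large $\kappa$ and $1\le K\le\kappa^2$, no method using $K$ evaluations can guarantee an error below

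$$\tfrac{1}{10}R\exp(-K/\kappa^{1-\delta})$$

on $s$-sparse systems. The method may know the pattern, use randomness and unlimited computation, and receive all derivatives. It follows that $\Omega((LR/\epsilon)^{1-\delta})$ evaluations are needed for sparse systems under the assumptions of [5]. To our knowledge, these are the first lower bounds that approach the black-box rates for systems of bounded, known sparsity.

The construction uses several known ideas: pointer chasing [11], secret sharing [14], the routing tree of the bucket-brigade memory [4], Fourier inversion of the finite Radon transform [8], and Kirszbraun's theorem [7]. The round-by-round argument follows the pattern of [10]. The new step is to combine them in a nonexpansive network of bounded degree that loses almost none of its signal.

Section 2 fixes the model and gives a projection algorithm that obtains a small gain from sparsity when many points are evaluated at once. Section 3 constructs the hard problems and proves the main theorem. Section 4 concludes.

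## 2 Algorithm

All norms are Euclidean. We work under the following assumption.

**Assumption A.** (i) For all $x,y\in\mathbb R^n$,

$$\langle g(x)-g(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|g(x)-g(y)\|\le L\|x-y\|,$$

where $\mu>0$. The solution $x^*$ of (1) satisfies $\|x^*\|\le R$.

(ii) The component $g_i$ depends only on the unknowns in a set $S_i$. Each $S_i$ has at most $s$ elements, and each index lies in at most $s$ of these sets.

A *method* is given $n,\mu,L,R$ and the pattern $(S_i)$. In one *round* it chooses some points and obtains the values of $g$ there. A sequential method, such as that of [5], uses one point per round. Computation between rounds is free.

Each $S_i$ meets at most $s(s-1)$ of the other sets. The equations can therefore be divided into at most $s^2$ groups within which the $S_i$ are disjoint. As in [2], one evaluation serves all equations of a group independently. Hence, for any $x$ and any finite set $G\subset\mathbb R$, one round of at most $s^2|G|^s$ points determines $g(x+d)$ for every $d\in G^n$.

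We use this table to find an inexact proximal step and then project, as in the hybrid method of Solodov and Svaiter [15].

**Algorithm 2.1.**

Step 0: Choose $\omega\in[1,\kappa]$. Set $\lambda=L/\omega$, $\eta=1/(10\omega)$, $x_0=0$ and $k=0$.

Step 1: Evaluate $r_k=\|g(x_k)\|$. Stop if $r_k=0$.

Step 2: Put $\Delta_k=\eta r_k/(2L\sqrt n)$ and

$$G_k=\{0\}\cup\{\pm\Delta_k(1+\eta)^j:\ j=0,1,\dots,\ \ \Delta_k(1+\eta)^j\le r_k/\lambda\}.$$

Tabulate $g$ on $x_k+G_k^n$.

Step 3: Find $d_k\in G_k^n$ such that $z_k=x_k+d_k$ satisfies

$$\|g(z_k)+\lambda d_k\|\le\tfrac{\lambda}{2}\|d_k\|. \tag{2}$$

Step 4: Set

$$x_{k+1}=x_k-\frac{\langle g(z_k),x_k-z_k\rangle}{\|g(z_k)\|^2}\,g(z_k),$$

increase $k$ by one, and return to Step 1.

Step 3 is a finite search that needs no evaluations. We make no claim about its arithmetic cost.

**Lemma 2.1.** *Under Assumption A, Step 3 can always be carried out.*

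*Proof.* Let $d^*$ solve the strongly monotone equation $g(x_k+d^*)+\lambda d^*=0$. Lipschitz continuity and monotonicity give

$$r_k/(2L)\le\|d^*\|\le r_k/\lambda.$$

Round each coordinate of $d^*$ toward zero to a point of $G_k$, and call the result $d$. Then

$$\|d-d^*\|\le\sqrt n\,\Delta_k+\eta\|d^*\|\le2\eta\|d^*\|.$$

Thus $\|d\|\ge0.8\|d^*\|$ and $\|g(x_k+d)+\lambda d\|\le4L\eta\|d^*\|=0.4\lambda\|d^*\|$. This gives (2). □

**Theorem 2.2.** *Under Assumption A, an iteration of Algorithm 2.1 uses two rounds, each of at most $s^2\big(24\omega\ln(20\omega^2n)\big)^s$ points, and*

$$\|x_{k+1}-x^*\|^2\le\Big(1-\frac{\omega}{18\kappa}\Big)\|x_k-x^*\|^2.$$

*Proof.* We have $r_k/(\lambda\Delta_k)=20\omega^2\sqrt n$ and $\ln(1+\eta)\ge1/(11\omega)$. Hence $|G_k|\le24\omega\ln(20\omega^2n)$.

Since $r_k>0$, (2) forces $d_k\ne0$. It also gives

$$-\langle g(z_k),d_k\rangle\ge\tfrac\lambda2\|d_k\|^2,\qquad \|g(z_k)\|\le\tfrac{3\lambda}2\|d_k\|.$$

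So the coefficient $\tau$ of $g(z_k)$ subtracted in Step 4 is at least $2/(9\lambda)$. Expanding the square and using $\lambda\ge\mu$, we get

$$\begin{aligned}\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2&=\tau\big(-\langle g(z_k),d_k\rangle+2\langle g(z_k),z_k-x^*\rangle\big)\\&\ge\tfrac{\tau\mu}2\big(\|d_k\|^2+\|z_k-x^*\|^2\big)\ge\tfrac{\mu}{18\lambda}\|x_k-x^*\|^2.\qquad\square\end{aligned}$$

Suppose that $\kappa^c$ points are allowed per round, where $1\le c\le s$. Take $\omega=\kappa^{c/s}/(72\ln(20\kappa^2n))$. If $\omega\ge1$, Algorithm 2.1 respects this limit and reduces the error by a factor $\epsilon\le1/2$ in

$$O\big(\kappa^{1-c/s}\log(2n\kappa)\log(1/\epsilon)\big) \tag{3}$$

rounds. The next section shows that little more can be gained.

## 3 Worst-Case Problems

The hard problem is a chain of stages. Each stage receives an address, looks up a hidden symbol at that address, and uses the symbol to form the next address.

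Two difficulties arise. First, a lookup is hidden only if many addresses enter the same few unknowns. This brings different addresses close together, and a nonexpansive map cannot separate them again. We therefore take addresses to be points of a finite plane and perform one lookup on each line through the point. Two points share only one line, so almost all of the signal can be recovered. Second, there are now as many lookup sites as addresses, so one evaluation could inspect every address. We prevent this by secret sharing.

### 3.1 Networks and parameters

A *network* consists of *wires*, which are real unknowns, and *gates*. A gate is a nonexpansive map from its input wires to its output wires. Each wire is an output of exactly one gate and an input of at most one. The gates together define a nonexpansive map $\Phi:\mathbb R^n\to\mathbb R^n$. We put

$$g(x)=x-\gamma\Phi(x)-b,\qquad \gamma=\frac{\kappa-1}{\kappa+1}. \tag{4}$$

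This map is $(1-\gamma)$-strongly monotone and $(1+\gamma)$-Lipschitz, and the ratio of these constants is $\kappa$. It is $s$-sparse if each gate has fewer than $s$ inputs and fewer than $s$ outputs.

The *mass* on a set of wires is the sum of the squares of their values. A *norm gate* outputs the Euclidean norm of its inputs. We write $e_\tau$ for a standard basis vector.

Fix $c\ge1$ and $\delta\in(0,1)$. Let $p$ be the least power of two with $p\ge1+18c/\delta$, and set

$$q=\lceil24(c/\delta)\log_2p\rceil,\qquad s=2(p+q)+3. \tag{5}$$

Below, $\kappa$ is sufficiently large in terms of $c$ and $\delta$, and $K$ is an integer with $1\le K\le\kappa^c$. Set

$$t=\lceil4c\log_2\kappa\rceil,\qquad N=p^t=2^h,\qquad m=2t,\qquad J=m(K+1),$$

$$\beta=\frac{N^{-1/q}}{8\sqrt q},\qquad \alpha=\sin\beta.$$

Choose a set $V$ of $N$ unit vectors in $\mathbb R^{q+1}$ whose pairwise angles are at least $4\beta$ and whose pairwise inner products are at least $3/4$. For example, take vectors $(\sqrt{1-\|u\|^2},u)$, with $u$ in the uniform grid on $[0,1/(2\sqrt q)]^q$ that has $\lceil N^{1/q}\rceil$ points per side.

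An *address* is a point of the plane $\mathbb F_N^2$. We also identify addresses with the words in $\mathbb F_p^m$ by a fixed bijection. Let $\xi_0,\dots,\xi_N$ span the $N+1$ one-dimensional subspaces of $\mathbb F_N^2$. The lines of *direction* $i$ are the sets $\{a:\xi_i\cdot a=y\}$, $y\in\mathbb F_N$.

### 3.2 The hidden data

To *share* a value of $\mathbb F_p$, place it at the root of a complete $p$-ary tree of depth $t$. A node with value $\sigma$ draws an independent uniform $y\in\mathbb F_p$ and gives the value $y+\sigma j$ to its child $j\in\mathbb F_p$. The $N$ values at the leaves are the *shares*. This is an iterated form of Shamir's scheme [14].

**Lemma 3.1.** *The joint law of any set of fewer than $2^t$ shares does not depend on the value at the root.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. At most one child of the root has $2^{t-1}$ or more of the chosen leaves below it. Given the values of the children, the subtrees are independent. By induction, the joint law of the chosen leaves then depends on the value of at most one child. That value is uniform, whatever the root holds. □

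Draw independent uniform symbols $\sigma_1,\dots,\sigma_{2J}\in\mathbb F_p$, and put $\sigma_r=0$ for $r\le0$. For $1\le r\le2J$, define

$$a_r=(\sigma_{r-m},\dots,\sigma_{r-1}),\qquad f_r(a)=\begin{cases}\sigma_r,&a=a_r,\\0,&a\ne a_r.\end{cases}$$

Share every $f_r(a)$, using independent randomness, and call the shares $\pi_r(a,1),\dots,\pi_r(a,N)$. Put $\pi_r(a,0)=0$.

### 3.3 The network

There are $2J$ stages. Stage $r$ has a *hub* wire for each address, and the six parts below. Only part (c) depends on the hidden data. Every gate maps zero to zero. In describing what the gates do, we omit the factor $\gamma$ of (4).

**(a) Splitters.** The hub of $a$ feeds a binary tree of linear isometries of depth $h+1$. The tree divides the mass equally among $N+1$ wires, one for each line through $a$, with positive coefficients.

**(b) Routers.** For each line, fix a bijection $a\mapsto v_a$ from its points to $V$. Take a complete binary tree whose leaves are these points. Each node has $q+1$ *up* wires and $p$ *down* wires. The splitter wire of $a$ for this line feeds the up wires of leaf $a$ through the gate $u\mapsto uv_a$.

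Each internal node has one gate. Its inputs are its children's up wires and its own down wires. Its outputs are its own up wires and its children's down wires. We prescribe the gate on the following inputs, for every leaf $a$ below the node, every $\tau\in\mathbb F_p$, and all $0\le\zeta\le\alpha u$:

- The input is $uv_a$ on the up wires of the child leading to $a$, and $\zeta e_\tau$ on the node's down wires.
- The output is $uv_a$ on the node's up wires, and $\zeta e_\tau$ on the down wires of that child.

The wires of the other child are zero.

**(c) Hidden gates.** At the root of each router, a gate $H$ maps the up wires to one *line wire* and the down wires. Let the line have direction $i$. If a unit vector $v$ makes an angle $\beta-\phi$ with some $v_a$, where $0\le\phi\le\beta$, put

$$H(v)=(\cos\phi,\ \sin\phi\;e_{\pi_r(a,i)}).$$

For all other unit vectors put $H(v)=(1,0)$. Extend by $H(uv)=uH(v)$ for $u\ge0$. In particular,

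$$H(uv_a)=\big(u\sqrt{1-\alpha^2},\ u\alpha\,e_{\pi_r(a,i)}\big). \tag{6}$$

**(d) Return map.** Let $\chi:\mathbb F_N\to\{\pm1\}$ be a nontrivial additive character. For each direction $i$, apply the orthogonal matrix $N^{-1/2}(\chi(uy))_{u,y}$ to its $N$ line wires, and label output $u$ by $u\xi_i$. Each nonzero label occurs once. Keep one output with label zero and leave the other $N$ unused. Then apply the orthogonal matrix $N^{-1}(\chi(\xi\cdot a))_{a,\xi}$. This gives one *return* wire for each address.

Suppose that the lines through $a$ carry $\zeta$ and all other lines carry zero. The wire labelled $\xi$ then carries $\zeta N^{-1/2}\chi(\xi\cdot a)$. Hence the return wires carry

$$\zeta\sqrt N\,e_a. \tag{7}$$

Both matrices are Walsh-Hadamard matrices up to permutations. This part is therefore built from $3h$ layers of orthogonal gates with two inputs each.

**(e) Decoders.** Each address $a$ has a copy of the sharing tree, with $p$ *symbol* wires at each node. The symbol wires of leaf $i\in\{1,\dots,N\}$ are the down wires of $a$ in the router of the line of direction $i$ through $a$. Each internal node also has one *spare* wire.

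Let $\psi$ be a nontrivial additive character of $\mathbb F_p$, and let $W=p^{-1/2}(\psi(uy))_{u,y}$. An internal node acts in three layers.

1. Apply $W$ to the symbol wires of each child $j$, obtaining wires $(j,u)$.
2. For each $u$, apply $W$ in the index $j$, obtaining wires $(k,u)$.
3. Symbol wire $\tau$ of the node is the norm of the wires $(u\tau,u)$ with $u\ne0$. The spare wire is the norm of wire $(0,0)$ together with the children's spare wires, if any.

Suppose that child $j$ carries $\zeta e_{y+\sigma j}$ for every $j$, where $\zeta\ge0$. After the first layer, wire $(j,u)$ carries $\zeta p^{-1/2}\psi(uy)\psi(u\sigma j)$. After the second, wire $(k,u)$ carries $\zeta\psi(uy)$ if $k=u\sigma$, and zero otherwise. So the node's symbol wires carry

$$\zeta\sqrt{p-1}\;e_\sigma, \tag{8}$$

and all remaining mass goes to its spare wire.

**(f) Junctions.** The hub of $a$ in stage $r$ is the output of a norm gate. Two of its inputs are the return wire of $a$ and the spare wire at the root of the decoder of $a$, both from stage $r$. If $r\ge2$, it has $p$ further inputs. These are the root symbol wires $\tau$ of the decoders of words $(u_1,\dots,u_m)$ in stage $r-1$ for which $(u_2,\dots,u_m,\tau)=a$.

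By (5), every gate has fewer than $s$ inputs and fewer than $s$ outputs. The number of wires is $n=O(sJN^3)=\kappa^{O(c\log p)}$.

**Lemma 3.2.** *The prescription in (b) extends to a nonexpansive map. The map $H$ in (c) is nonexpansive.*

*Proof.* The prescription in (b) preserves norms. If two prescribed inputs use the same child, it also preserves their inner product. If they use different children, the inputs have inner product at most $\zeta\zeta'\le\alpha^2uu'$, while the outputs have inner product at least $\frac34uu'$. Thus no distance increases. By Kirszbraun's theorem [7], a nonexpansive map from a subset of a Euclidean space into a Euclidean space extends nonexpansively to the whole space.

Next, $H$ maps unit vectors to unit vectors and does not increase angles. Within one cap of radius $\beta$, or between a cap and the region outside all caps, this follows from the triangle inequality. For two points in different caps, the images make an angle of at most $\phi+\phi'$. The points themselves make an angle of at least $4\beta-(\beta-\phi)-(\beta-\phi')\ge\phi+\phi'$. By homogeneity, $H$ preserves norms and does not decrease inner products. □

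We fix the extensions once and for all, independently of the hidden data.

### 3.4 The solution

**Lemma 3.3.** *There are a vector $b$ and a number $U>0$, independent of the hidden data, such that the zero $x^*$ of (4) has the following properties.*

(i) $\|x^*\|\le U$.

(ii) *The restriction of $x^*$ to the hub and splitter wires of stages $J+1,\dots,2J$ is*

$$Y=\sum_{r=J+1}^{2J}Y_r(a_r),$$

*where the $Y_r(a)$ are fixed vectors with pairwise disjoint supports, and $\|Y_r(a)\|$ does not depend on $a$.*

(iii) $\|Y\|\ge U\exp(-K/\kappa^{1-\delta})/\sqrt{20}$.

*Proof.* We exhibit a fixed point of $\gamma\Phi+b$. In stage $r$, give the hub of $a_r$ the value $w_r\sqrt{N+1}$, with $w_r>0$ to be chosen, and give the other hubs zero. Assign all other wires by following (a)-(e), multiplying by $\gamma$ at each gate.

On each line through $a_r$, the signal climbs from leaf $a_r$ to the root. By (6), the share then descends the same path. At every router gate the descending amplitude is at most $\alpha$ times the ascending one, so the prescription in (b) applies. All other router wires are zero. By (7), only the return wire of $a_r$ is nonzero. By (8), the only nonzero root symbol wire is wire $\sigma_r$ of the decoder of $a_r$. It feeds the junction of $a_{r+1}$.

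We first count masses without the factors $\gamma$, in units of $w_r^2$. The return wire has mass $N(1-\alpha^2)$. The decoder receives mass $N\alpha^2$. Of this, the amount

$$E=\alpha^2(p-1)^t$$

reaches the root symbol wire, and the rest reaches the root spare wire. Thus only one of the original $N+1$ units is lost.

The signal passes at most $D=5h+4$ gates on its way from a hub to a hub. Indeed, there are $h+1$ in (a), $h+1$ in the ascent, and one hidden gate. Then there are either $3h$ in (d), or $h+3t\le3h$ in the descent and (e). The last gate is the junction.

Now include the factors $\gamma$. Stage $r$ returns mass $Aw_r^2$ to its own hub and supplies mass $Bw_r^2$ to the next. The constants $A$ and $B$ depend neither on $r$ nor on the hidden data, and

$$\gamma^{2D}N\le A+B\le N,\qquad B\ge\gamma^{2D}E.$$

Put $\rho=B/(N+1-A)\in(0,1)$ and $w_r^2=\rho^{r-1}$. Then $(N+1)w_r^2=Aw_r^2+Bw_{r-1}^2$, which is the junction equation for $r\ge2$. For $r=1$, the address $a_1=(0,\dots,0)$ is fixed. Let $b$ equal $\sqrt{N+1}-\sqrt A$ on its hub and zero elsewhere. All equations now hold. The zero of (4) is unique, so this vector is $x^*$, and (ii) follows.

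The wires of a stage fall into at most $D$ layers, in the order in which the signal reaches them. Each layer has mass at most $(N+1)w_r^2$. Hence (i) holds with

$$U^2=D(N+1)\sum_{r=1}^{2J}w_r^2.$$

For large $\kappa$ we have $1-\gamma^{2D}\le4D/\kappa\le1/2$. So each of the $h+2$ hub and splitter layers has mass at least $(N+1)w_r^2/2$. It follows that

$$\|Y\|^2\ge\frac{h+2}{2D}\cdot\frac{\rho^J}{1+\rho^J}\,U^2\ge\frac{\rho^J}{20}\,U^2. \tag{9}$$

It remains to estimate $\rho$. Since $N\ge\kappa$,

$$\ln\frac1\rho\le\frac{N+1-A-B}{B}\le\frac{2(1+4DN/\kappa)}{E}\le\frac{10D}{\kappa}\cdot\frac NE.$$

The choices of $p$, $q$ and $t$ give $N^{2/q}\le2\kappa^{\delta/3}$ and $e^{t/(p-1)}\le2\kappa^{\delta/3}$. Since $\alpha\ge\beta/2$,

$$\frac NE=\alpha^{-2}\Big(1+\frac1{p-1}\Big)^t\le1024\,q\,\kappa^{2\delta/3}.$$

Finally, $J\le4tK$ and $tD=O(\log^2\kappa)$, with a constant depending on $c$ and $\delta$. Hence $\frac J2\ln(1/\rho)\le K\kappa^{\delta-1}$ for large $\kappa$. Together with (9), this proves (iii). □

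### 3.5 What evaluations reveal

We first modify the gates so that derivatives give no additional help.

**Lemma 3.4.** *For every $\theta>0$, the gates can be replaced by $C^\infty$ gates on the same wires so that:*

(i) *the zero of (4) moves by at most $\theta\kappa\sqrt n$;*

(ii) *the value and all derivatives of $g$ at a point $x$ are determined by at most $N^2$ shares from each stage, and the list of these shares depends only on $x$.*

*Proof.* Precede each hidden gate by the nonexpansive map $x\mapsto\max\{0,1-\theta/\|x\|\}\,x$, taken to be zero at zero. The share belonging to $a$ now affects that gate only on the set

$$\{x:\ \|x\|\ge\theta,\ \angle(x,v_a)\le\beta\}.$$

For different $a$, these sets are at distance at least $2\theta\alpha$.

Convolve every gate with a smooth probability density supported in the ball of radius $\theta\alpha/2$. The gates remain nonexpansive. Near any given point, a hidden gate depends on at most one share, which is identified by the point. Each stage has $N^2$ lines of directions $1,\dots,N$, so (ii) follows.

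Each gate has changed by at most $2\theta$, and so $\Phi$ has changed by at most $2\theta\sqrt n$. The fixed point moves by at most $2\theta\sqrt n\,\gamma/(1-\gamma)\le\theta\kappa\sqrt n$. □

**Lemma 3.5.** *Run a randomized method on the smoothed problem for $K$ rounds of at most $\kappa^c$ points, giving it all derivatives at these points. Let $\hat Y$ be the restriction of its output to the wires in Lemma 3.3(ii), and let $Y$ be as in that lemma. Then $\|\hat Y-Y\|>\|Y\|/2$ with probability at least $0.9$ over the hidden data and the method's randomness.*

*Proof.* By Lemma 3.4, we may regard the method as requesting shares, at most $\kappa^{2c}N^2$ from each stage in total. Generate each share when it is first requested, from its conditional law given $f_r(a)$ and the earlier shares of $(r,a)$.

Say that $(r,a)$ is *opened* in the round in which the number of its requested shares reaches $2^t$. By Lemma 3.1, the conditional laws used before that round do not depend on $f_r(a)$. The run can therefore be reproduced by a randomized procedure that reads $f_r(a)$ only when $(r,a)$ is opened. Its random coins are independent of the symbols $\sigma_r$. The openings in a round are determined by these coins and by the values read in earlier rounds. Whatever values it reads, the procedure opens at most $\kappa^{2c}N^2/2^t\le\kappa^{-2c}N^2$ addresses in each stage.

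Define a *reference run* with the same coins as follows. In round $k$, an opening in a stage $r\le km$ receives $f_r(a)$, and an opening in a stage $r>km$ receives zero. By induction, its first $k$ rounds depend only on the coins and on $\sigma_1,\dots,\sigma_{km}$.

Fix a stage $r>m$, and let $k\le K$ be the largest integer with $km<r$. The openings of the reference run in rounds $1,\dots,k$ depend only on the coins and on $\sigma_1,\dots,\sigma_{(k-1)m}$. The address $a_r$ consists of later symbols. It is therefore uniform among the $N^2$ addresses and independent of those openings. The probability that $(r,a_r)$ is among them is at most $\kappa^{-2c}$.

If this happens in no stage, every answer in the reference run is correct, and the two runs coincide. So they differ with probability at most $2J\kappa^{-2c}\le8t\kappa^{-c}$.

The vector $Y$ depends only on the symbols $\sigma_j$ with $j>J-m=Km$. It is therefore independent of the output of the reference run. Condition on that output, and let $P$ be the probability that $Y$ lies within distance $\|Y\|/2$ of its restriction. Let $Y'$ be an independent copy of $Y$. If both lie in this ball, then $\langle Y,Y'\rangle\ge\|Y\|^2/2$. By Lemma 3.3(ii), $\langle Y,Y'\rangle$ is nonnegative and has mean $\|Y\|^2/N^2$. Markov's inequality gives $P^2\le2/N^2$.

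The total exceptional probability is at most $8t\kappa^{-c}+\sqrt2/N$, which is below $0.1$ for large $\kappa$. □

### 3.6 The lower bound

**Theorem 3.6.** *Let $c\ge1$ and $\delta\in(0,1)$. There are $s=O\big((c/\delta)\log(2c/\delta)\big)$ and $\kappa_0$ with the following property. Let $\mu,L,R>0$ satisfy $\kappa=L/\mu\ge\kappa_0$, and let $K$ be an integer with $1\le K\le\kappa^c$. Then there are an $s$-sparse pattern in dimension $n=\kappa^{O(c\log(2c/\delta))}$ and a finite family of $C^\infty$ maps with this pattern, all satisfying Assumption A, for which the following holds.*

*Consider any randomized method that uses $K$ rounds of at most $\kappa^c$ points and receives the value and all derivatives of $g$ at each point. For some map in the family, its output $\hat x$ satisfies*

$$\|\hat x-x^*\|\ge\frac R{10}\exp\Big(-\frac K{\kappa^{1-\delta}}\Big) \tag{10}$$

*with probability at least $0.9$.*

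*Proof.* By rescaling $x$ and $g$, it suffices to treat $\mu=1-\gamma$, $L=1+\gamma$ and $R=1.01U$. Take the family of smoothed networks, with $s$ as in (5). Put $\varepsilon=\exp(-K/\kappa^{1-\delta})$ and choose $\theta$ so that $\theta\kappa\sqrt n\le0.01\,\varepsilon U$.

By Lemmas 3.3 and 3.4, the zero $x^*$ of every smoothed map has norm at most $R$. By Lemmas 3.3-3.5, with probability at least $0.9$,

$$\|\hat x-x^*\|\ge\Big(\frac1{2\sqrt{20}}-0.01\Big)\varepsilon U\ge0.101\,\varepsilon U=\frac{\varepsilon R}{10}.$$

This probability is an average over the hidden data, so at least one map in the family attains it. □

A sequential method is a special case. For sparse systems, it therefore cannot improve the exponent of $\kappa$ in the extragradient bound by more than $\delta$. We next state the result for the stopping test used in [5].

**Corollary 3.7.** *For every $\delta\in(0,1)$ there is $s=O(\delta^{-1}\log(2/\delta))$ such that the following holds when $LR/\epsilon$ is sufficiently large. Suppose that a method finds $\hat x$ with $\|g(\hat x)\|\le\epsilon$, with probability at least $1/2$, for every smooth $s$-sparse monotone $L$-Lipschitz map that has a zero of norm at most $R$. Then its worst-case number of evaluations exceeds $(LR/(30\epsilon))^{1-\delta}$, even if it knows the pattern and receives all derivatives.*

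*Proof.* Apply Theorem 3.6 with $c=1$, $\kappa=LR/(30\epsilon)$ and $K=\lfloor\kappa^{1-\delta}\rfloor$. Whenever (10) holds, strong monotonicity gives $\|g(\hat x)\|\ge\mu R/(10e)=3\epsilon/e>\epsilon$. □

Finally, we compare Theorem 3.6 with Algorithm 2.1. Call $\nu$ *attainable* for $(s,c)$ if the following holds for every fixed polynomial bound on $n$ in terms of $\kappa$. As $\kappa\to\infty$, some method reaches error $R/30$, with probability at least $1/2$, on all systems of that size satisfying Assumption A, using $O(\kappa^\nu)$ rounds of at most $\kappa^c$ points. Let $\nu(s,c)$ be the infimum of the attainable $\nu\ge0$.

**Corollary 3.8.** *There is an absolute constant $C$ such that, for $s\ge2$ and $1\le c\le s$,*

$$1-\frac{C\,c\log s}{s}\ \le\ \nu(s,c)\ \le\ 1-\frac cs.$$

*Proof.* The upper bound is (3). For the lower bound, put $\delta=Cc\log s/s$. There is nothing to prove if $\delta\ge1$. Otherwise, for $C$ large enough, the sparsity required by Theorem 3.6 is at most $s$. Apply that theorem with $K=\lfloor\kappa^{1-\delta}\rfloor$, noting that $10e<30$. □

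## 4 Conclusion

For affine monotone systems, bounded sparsity removes the condition number from the evaluation count. For nonlinear systems it lowers the worst-case exponent of $\kappa$ by at most $O(\log s/s)$. Under Lipschitz continuity alone, black-box methods of extragradient type are therefore nearly optimal in this count, even against Newton and quasi-Newton methods that know the pattern.

The result concerns worst-case patterns and evaluations of the whole map. It does not cover banded patterns, such as those tested in [5], or classes with prescribed bounds on higher derivatives. We also leave open the exact exponent for a fixed $s$ when only one point is evaluated per round.

## References

[1] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, Complexity of highly parallel non-smooth convex optimization, Advances in Neural Information Processing Systems, 32 (2019).

[2] A. R. Curtis, M. J. D. Powell, and J. K. Reid, On the estimation of sparse Jacobian matrices, J. Inst. Math. Appl., 13 (1974), 117-119.

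[3] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811 (2022).

[4] V. Giovannetti, S. Lloyd, and L. Maccone, Quantum random access memory, Phys. Rev. Lett., 100 (2008), 160501.

[5] Y. Hu and Z. Wei, A modified Liu-Storey conjugate gradient projection algorithm for nonlinear monotone equations, International Mathematical Forum, 9 (2014), 1767-1777.

[6] R. Jiang and T. Yoon, Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212 (2026).

[7] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math., 22 (1934), 77-108.

[8] F. Matúš and J. Flusser, Image representations via a finite Radon transform, IEEE Trans. Pattern Anal. Mach. Intell., 15 (1993), 996-1006.

[9] A. Nemirovski, Information-based complexity of linear operator equations, J. Complexity, 8 (1992), 153-175.

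[10] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity, 10 (1994), 451-463.

[11] N. Nisan and A. Wigderson, Rounds in communication complexity revisited, SIAM J. Comput., 22 (1993), 211-219.

[12] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, International Conference on Machine Learning (2022).

[13] L. K. Schubert, Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian, Math. Comp., 24 (1970), 27-30.

[14] A. Shamir, How to share a secret, Comm. ACM, 22 (1979), 612-613.

[15] M. V. Solodov and B. F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal., 6 (1999), 59-70.

[16] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, J. Comput. Appl. Math., 60 (1995), 237-252.

[17] T. Yoon and E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, International Conference on Machine Learning (2021).
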